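\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\PK}{\mathcal{P}r\mathcal{K}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}^{0}}
\newcommand{\K}{\mathcal{K}_{\nu}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}

\title{On the Continuous Replication of a Pre-Kernel Element:\\ A Sharp Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
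\maketitle

\begin{abstract}
\citet{mei15} replicates a pre-kernel element of a TU game on a convex set of related games. We determine how far a replication can be extended continuously. The error of a payoff vector is measured, as in that paper, by the sum of the squared imbalances of the maximum surpluses. Let $v$ be any $n$-person game and $\x$ any pre-imputation. We prove that every continuous efficient solution on the game space that assigns $\x$ to $v$ has, at some game, an error at least as large as the mountain pass level of the error between $\x$ and the pre-nucleolus of $v$. This bound is sharp for all $v$ and $\x$, and an explicit compact family of games of dimension at most $n-1$ already forces it. Hence every continuous selection of the pre-kernel on the game space takes its values in the connected component of the pre-nucleolus. Conversely, for games outside finitely many hyperplanes, each point of this component is the value of such a selection. Finally, for each even $n\ge 10$ we construct a game with a single, interior pre-kernel point and a related game with a disconnected pre-kernel. The uniqueness and continuity theorems of \citet{mei15} therefore do not hold as stated.
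\end{abstract}

\section{Introduction}

The pre-kernel of a transferable utility game depends upper hemi-continuously on the game, and it has a continuous selection, the pre-nucleolus \citep{sch69,koh71}. For convex games it contains nothing else \citep{mps72}. In general it can be disconnected \citep{kop67,ste68}, and an example of Stearns shows that it is not lower hemi-continuous \citep[cf.][Chap.~9]{ps07}. These facts leave open which pre-kernel elements, other than the pre-nucleolus, a continuous rule can choose.

\citet{mei13,mei15} approaches continuity through replication. He fixes a pre-kernel element that is interior to its payoff equivalence class, and varies the game in directions that keep the most effective coalitions in balance. The element then serves as a constant selection on a convex set of related games. Theorems 4.4, 5.1 and 5.2 of \citet{mei15} assert in addition that the whole pre-kernel is single-valued and continuous on this set if it is single-valued for the default game. Section~6 of that paper turns to default games with several pre-kernel points, and it also replicates points other than the pre-nucleolus. The method has recently been applied again in \citet[Sect.~13]{mei25}.

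We ask whether a replicated element can be continued from the related games to all games and, if not, how large an error is unavoidable. The answer involves the least squares function $h^v$ on which Meinhardt's approach rests, and whose zero set is the pre-kernel of $v$. Let $\beta(v,\x)$ be the lowest level of $h^v$ at which one can pass from the pre-nucleolus of $v$ to the pre-imputation $\x$. Our main result, Theorem~\ref{thm:main}, is the identity
\[
\inf_{\sigma}\ \sup_{w}\ h^{w}(\sigma(w))=\beta(v,\x),
\]
where $w$ ranges over all games and $\sigma$ over all continuous efficient solutions with $\sigma(v)=\x$. The left side involves the entire game space, while the right side involves only the game $v$. No symmetry, covariance or consistency is required of $\sigma$. In particular, all continuous selections of the pre-kernel pick the same connected component in every game. For generic games this is the only restriction on their value.

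The lower bound is the substantial half. From each payoff vector $\y$ we build a path of games along which no imbalance at $\y$ decreases. The path starts at $v$ and ends at a game obtained from the cut function of the outweighing relation at $\y$. A solution with small error has to avoid $\y$ along the whole path. Letting $\y$ run over a level set of $h^v$, we obtain a Brouwer degree that does not depend on the solution, but tells on which side of the level set the solution lies at $v$.

The closest earlier result known to us is due to \citet{kmo75}. They show that, for the transfer schemes of \citet{ste68} and \citet{bil72}, an isolated nucleolus is the only possible locally asymptotically stable point. Their theorem concerns the motion of payoffs within one game, whereas ours concerns arbitrary continuous rules across games. The use of a degree to distinguish components of a solution set is familiar from Nash equilibria \citep{km86}. We are not aware of an earlier description of the values of continuous pre-kernel selections, or of a lower bound for approximate ones.

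We also show that the pre-kernel itself need not be single-valued or continuous on the related games. The same construction gives an affirmative answer to the question, raised in the concluding remarks of \citet{mei15}, whether a game with a non-unique pre-kernel can have a related game with a unique one. All references to that paper are to its arXiv text.

Section~\ref{sec:prel} fixes the notation. Section~\ref{sec:test} constructs the test games, and Section~\ref{sec:main} proves the lower bound and its sharpness. Exact selections are treated in Section~\ref{sec:sel}. Section~\ref{sec:rel} returns to the related games, and Section~\ref{sec:rem} lists what remains open.

\section{Some Preliminaries}\label{sec:prel}

Fix $N=\{1,\dots,n\}$ with $n\ge2$. A game is a function $v:2^N\to\R$ with $v(\emptyset)=0$. Following \citet{mei15}, we work in the space $\G(N)\subset\R^{2^n-1}$ of games with $v(N)>0$, and we give it the maximum norm. A coalition is \textbf{proper} if it differs from $\emptyset$ and $N$. We write $\one_S$ for the indicator vector of $S$, and $x(S)=\sum_{i\in S}x_i$. The set of pre-imputations $\I(v)=\{\x\in\R^n\mid x(N)=v(N)\}$ is a translate of $Z=\{\z\in\R^n\mid z(N)=0\}$. Openness and boundaries of sets of pre-imputations are understood relative to $\I(v)$.

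Let $e^v(S,\x)=v(S)-x(S)$ be the excess, and let $\G_{ij}$ be the set of coalitions that contain $i$ but not $j$. The \textbf{maximum surplus} and the \textbf{imbalance} of a pair $i\neq j$ are
\[
s_{ij}(\x,v)=\max_{S\in\G_{ij}}e^v(S,\x),\qquad f^v_{ij}(\x)=s_{ij}(\x,v)-s_{ji}(\x,v).
\]
The \textbf{error} of a pre-imputation $\x$ is
\[
h^v(\x)=\sum_{i<j}f^v_{ij}(\x)^2 .
\]
This is the objective function of \citet{mes97} and \citet{mei13,mei15}, restricted to $\I(v)$. It is jointly continuous in $(v,\x)$, and its zero set is the \textbf{pre-kernel} $\PK(v)$. The \textbf{pre-nucleolus} $\nu(v)$ is the pre-imputation whose decreasingly ordered vector of excesses is lexicographically least.

A \textbf{solution} on a set of games is a map $\sigma$ with $\sigma(w)\in\I(w)$ for each game $w$ of the set. It is a \textbf{selection} if $\sigma(w)\in\PK(w)$ throughout. We use only the following property of the pre-nucleolus; see also \citet[Chaps.~5 and 9]{ps07}.

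\begin{theorem}[\citealp{sch69,koh71}]\label{thm:nu}
The map $\nu$ is a continuous selection on $\G(N)$.
\end{theorem}

\begin{lemma}\label{lem:basic}
The imbalances have the following properties.
\begin{enumerate}
\item They do not change if one constant is added to the worth of every proper coalition.
\item If $x(N)=y(N)$, then $|f^v_{ij}(\x)-f^w_{ij}(\y)|\le2\|v-w\|_\infty+\|\x-\y\|_1$.
\item If $v(T\cup\{i\})=v(T\cup\{j\})$ for all $T\subseteq N\setminus\{i,j\}$, then $f^v_{ij}(\x)=x_j-x_i$.
\end{enumerate}
Moreover, the sets $\{\x\in\I(v)\mid h^v(\x)\le c\}$ are bounded, uniformly for $v$ in a bounded set.
\end{lemma}
\begin{proof}
Assertions 1 and 3 follow from the definition. For assertion 2, use $|z(S)|\le\|\z\|_1/2$ for $\z\in Z$. Comparison with the zero game gives $|f^v_{ij}(\x)-(x_j-x_i)|\le2\|v\|_\infty$, which implies the last claim.
\end{proof}

For given $v$ and $\x$, say that $i$ \textbf{outweighs} $j$, written $i\succ j$, if $f^v_{ij}(\x)>0$.

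\begin{lemma}[\citealp{dm65}]\label{lem:acyc}
The relation $\succ$ has no cycle.
\end{lemma}
\begin{proof}
Given a cycle, choose $S$ with the largest excess among the coalitions that contain some but not all of its players. The cycle has a step $i\succ j$ with $i\notin S$ and $j\in S$. By the choice of $S$ we get $s_{ij}\le e^v(S,\x)\le s_{ji}$, a contradiction.
\end{proof}

For a system $\mathcal S=(S_{ij})_{i\ne j}$ with $S_{ij}\in\G_{ij}$, let $\Gamma_{\mathcal S}$ consist of all $(w,\y)\in\R^{2^n-1}\times\R^n$ such that
\begin{equation}\label{eq:pieces}
y(N)=w(N),\qquad e^w(S_{ji},\y)=e^w(S_{ij},\y)\ge e^w(S,\y)\quad\text{for all }i\ne j,\ S\in\G_{ij}.
\end{equation}
These finitely many closed convex polyhedra make up the graph of the pre-kernel. In particular $\PK(v)$ is a finite union of polytopes. We denote by $\K(v)$ its connected component that contains $\nu(v)$.

\begin{definition}
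The \textbf{barrier} of $\x\in\I(v)$ is
\[
\beta(v,\x)=\inf_{\pi}\ \max_{0\le\tau\le1}h^v(\pi(\tau)),
\]
where $\pi$ ranges over the continuous paths in $\I(v)$ with $\pi(0)=\nu(v)$ and $\pi(1)=\x$.
\end{definition}

\begin{lemma}\label{lem:barrier}
For $c>0$, the set $O_c(v)=\{\x\in\I(v)\mid\beta(v,\x)<c\}$ is the connected component of $\{h^v<c\}$ that contains $\nu(v)$. It is open and bounded, and $h^v=c$ on its boundary. Furthermore, $\beta(v,\x)=0$ if, and only if, $\x\in\K(v)$.
\end{lemma}
\begin{proof}
The components of the bounded open set $\{h^v<c\}$ are open and path-connected, which gives the claims on $O_c(v)$. Since $\K(v)$ is path-connected, $\beta(v,\cdot)$ vanishes on it. If $\x\notin\K(v)$, choose $\delta>0$ smaller than the distance from $\K(v)$ to $\x$ and to each of the finitely many other components. Every path from $\nu(v)$ to $\x$ meets the compact set of points at distance exactly $\delta$ from $\K(v)$, and on that set $h^v$ has a positive minimum.
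\end{proof}

\section{A Family of Test Games}\label{sec:test}

Throughout this section we fix $v\in\G(N)$ and $\y\in\I(v)$, and $\succ$ refers to this pair. Put $a_{ij}=\max\{f^v_{ij}(\y),0\}$ and define
\[
p_{\y}(S)=\sum_{i\notin S,\ j\in S}a_{ij},\qquad \Phi^v_i(\y)=\sum_{j\ne i}f^v_{ij}(\y).
\]
Thus $p_\y(S)$ is the total amount by which outsiders outweigh members of $S$. The vector $\Phi^v(\y)\in Z$ lists the net claims of the players; vector fields of this kind drive the dynamics of \citet{bil72}. We abbreviate $\Phi(S)=\sum_{i\in S}\Phi^v_i(\y)$.

\begin{lemma}\label{lem:cut}
The function $p_\y$ is submodular, vanishes at $\emptyset$ and $N$, and satisfies
\begin{equation}\label{eq:flow}
\Phi(S)=p_\y(N\setminus S)-p_\y(S).
\end{equation}
If $i\succ j$, then $p_\y(S)\ge a_{ij}$ for all $S\in\G_{ji}$, and there is $U\in\G_{ij}$ with $p_\y(U)=0$ and $\Phi(U)\ge a_{ij}$. In particular, $\Phi^v(\y)=\mathbf 0$ if, and only if, $\y\in\PK(v)$.
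\end{lemma}
\begin{proof}
The function $p_\y$ is a directed cut function with non-negative weights, hence submodular. In $\Phi(S)$ the pairs inside $S$ cancel, and $f^v_{ij}(\y)=a_{ij}-a_{ji}$ yields \eqref{eq:flow}.

Let $i\succ j$. For $S\in\G_{ji}$, the weight $a_{ij}$ is a term of $p_\y(S)$. Let $U$ consist of $i$ and all players $k$ for which there is a chain $k\succ\dots\succ i$. No outsider outweighs a member of $U$, so $p_\y(U)=0$. By Lemma~\ref{lem:acyc} we have $j\notin U$. Hence $N\setminus U\in\G_{ji}$, and \eqref{eq:flow} gives $\Phi(U)\ge a_{ij}>0$.
\end{proof}

\begin{definition}
For $t\in\R$, the \textbf{test game} $v_{\y,t}\in\G(N)$ is given by $v_{\y,t}(N)=v(N)$ and
\begin{equation}\label{eq:test}
v_{\y,t}(S)=\max\bigl\{v(S),\ y(S)+t-n^4p_\y(S)\bigr\}\qquad\text{for all proper }S.
\end{equation}
It is \textbf{saturated} if the second term attains the maximum for every proper $S$.
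\end{definition}

The test game depends continuously and piecewise affinely on $(\y,t)$. It equals $v$ for sufficiently small $t$, and it is saturated for sufficiently large $t$. Whereas a related game is designed to keep a balanced payoff vector balanced, a test game keeps an unbalanced one unbalanced.

\begin{lemma}\label{lem:mono}
For every $t\in\R$ we have $h^{v_{\y,t}}(\y)\ge h^v(\y)$.
\end{lemma}
\begin{proof}
Let $i\succ j$. Using the coalition $U$ of Lemma~\ref{lem:cut} in the first line, and the bound on $\G_{ji}$ in the second, we get
\begin{align*}
s_{ij}(\y,v_{\y,t})&\ge\max\{s_{ij}(\y,v),\,t\},\\
s_{ji}(\y,v_{\y,t})&\le\max\{s_{ij}(\y,v)-a_{ij},\ t-n^4a_{ij}\}\le\max\{s_{ij}(\y,v),\,t\}-a_{ij}.
\end{align*}
So the imbalance of the pair in the test game is at least $a_{ij}$. The pairs that are balanced in $v$ contribute nothing to $h^v(\y)$.
\end{proof}

In a saturated game we need the same inequality along a whole ray. For this purpose we use a quantitative form of the intersection argument that \citet{mps72} applied to convex games.

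\begin{lemma}\label{lem:super}
Let $\varphi:2^N\to\R$ be supermodular with $\varphi(\emptyset)=\varphi(N)=0$ and $M=\max\varphi>0$. Then there are players $k\ne l$ with
\[
\max_{\G_{kl}}\varphi-\max_{\G_{lk}}\varphi\ge M/n.
\]
\end{lemma}
\begin{proof}
A maximizer $S^*$ of $\varphi$ is proper. Fix $l\notin S^*$, and for each $k\in S^*$ let $T_k$ maximize $\varphi$ on $\G_{lk}$. The function $d=M-\varphi$ is non-negative and submodular, so $d(S\cap T)\le d(S)+d(T)$. The intersection of $S^*$ with all the sets $T_k$ is empty. Therefore
\[
M=d(\emptyset)\le d(S^*)+\sum_{k\in S^*}d(T_k)=\sum_{k\in S^*}\Bigl(\max_{\G_{kl}}\varphi-\max_{\G_{lk}}\varphi\Bigr),
\]
and one of the summands is at least $M/n$.
\end{proof}

\begin{lemma}\label{lem:ray}
If $v_{\y,t}$ is saturated, then $h^{v_{\y,t}}\bigl(\y-\mu\,\Phi^v(\y)\bigr)\ge h^v(\y)$ for all $\mu\ge0$.
\end{lemma}
\begin{proof}
Let $a=a_{ij}$ be the largest of the weights. We may assume $a>0$. Since $h^v(\y)\le n^2a^2$, it suffices to find one imbalance of size at least $na$.

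At $\y-\mu\Phi^v(\y)$, a proper coalition $S$ has excess $t+\varphi(S)$ in the test game, where
\[
\varphi(S)=\mu\,\Phi(S)-n^4p_\y(S).
\]
By Lemma~\ref{lem:cut}, the function $\varphi$ is supermodular on $2^N$ and vanishes at $\emptyset$ and $N$, and some $U\in\G_{ij}$ has $\varphi(U)\ge\mu a$.

If $\mu\ge n^2$, then $\max\varphi\ge n^2a$, and Lemma~\ref{lem:super} provides the required pair.

If $\mu\le n^2$, note that $\Phi(S)\le p_\y(N\setminus S)\le n^2a/4$ for every $S$. Hence each $S\in\G_{ji}$ satisfies $\varphi(S)\le n^4a/4-n^4a$. As $\varphi(U)\ge0$, the imbalance of the pair $i,j$ is at least $3n^4a/4\ge na$.
\end{proof}

\section{The Error of a Continuous Replication}\label{sec:main}

Let $O\subset\I(v)$ be non-empty, open and bounded. After identifying $\I(v)$ with $Z$ by a translation, every continuous map $F:\overline O\to Z$ without zeros on $\partial O$ has a Brouwer degree $\deg(F,O)$. We need two standard facts \citep[Chap.~1]{dei85}.
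\begin{enumerate}
\item[(D1)] Two maps have the same degree if their restrictions to $\partial O$ are homotopic as maps into $Z\setminus\{\mathbf 0\}$.
\item[(D2)] Let $F(\y)=L(\y-\x)$ with an invertible linear map $L:Z\to Z$ and $\x\in\I(v)\setminus\partial O$. Then $\deg(F,O)$ is the sign of $\det L$ if $\x\in O$, and it is $0$ otherwise.
\end{enumerate}
Since $\partial O$ is compact, we can fix $t_0<t_1$ such that, for all $\y\in\partial O$, the game $v_{\y,t_0}$ equals $v$ and the game $v_{\y,t_1}$ is saturated. Define
\[
\T(v,O)=\{v_{\y,t}\mid\y\in\partial O,\ t_0\le t\le t_1\}.
\]
This is a compact subset of $\G(N)$ that contains $v$, and all its games have the same pre-imputations.

\begin{proposition}\label{prop:deg}
Suppose that $h^v\ge c>0$ on $\partial O$. Let $\sigma$ be a continuous solution on $\T(v,O)$ with $h^w(\sigma(w))<c$ for all $w\in\T(v,O)$. Then
\[
\deg(-\Phi^v,O)=\begin{cases}1&\text{if }\sigma(v)\in O,\\0&\text{otherwise.}\end{cases}
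\]
\end{proposition}
\begin{proof}
For $\y\in\partial O$ and $t\in[t_0,t_1]$ put
\[
F_t(\y)=\y-\sigma(v_{\y,t})\in Z.
\]
This map is continuous in $(\y,t)$. In the game $v_{\y,t}$, the point $\y$ has error at least $c$ by Lemma~\ref{lem:mono}, while $\sigma(v_{\y,t})$ has error less than $c$. Hence $F_t(\y)\ne\mathbf 0$. The homotopy starts at $F_{t_0}(\y)=\y-\sigma(v)$.

Next we join $F_{t_1}$ to $-\Phi^v$ by the maps $(1-\lambda)F_{t_1}-\lambda\Phi^v$, $0\le\lambda\le1$. For $\lambda=1$ there is no zero on $\partial O$, by Lemma~\ref{lem:cut}. A zero $\y\in\partial O$ for some $\lambda<1$ would mean
\[
\sigma(v_{\y,t_1})=\y-\frac{\lambda}{1-\lambda}\,\Phi^v(\y).
\]
By Lemma~\ref{lem:ray} this point has error at least $c$ in the game $v_{\y,t_1}$, contrary to the hypothesis on $\sigma$.

By (D1), the maps $-\Phi^v$ and $\y\mapsto\y-\sigma(v)$ have the same degree, and (D2) finishes the proof.
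\end{proof}

By Theorem~\ref{thm:nu}, the pre-nucleolus satisfies the hypothesis on $\sigma$ for every $c>0$. This identifies the degree.

\begin{corollary}\label{cor:index}
If $\partial O$ contains no pre-kernel element of $v$, then $\deg(-\Phi^v,O)$ equals $1$ if $\nu(v)\in O$, and $0$ otherwise.
\end{corollary}

\begin{theorem}\label{thm:main}
Let $v\in\G(N)$ and $\x\in\I(v)$.
\begin{enumerate}
\item There is a compact semi-algebraic set $\T\subset\G(N)$ of dimension at most $n-1$, containing $v$, such that every continuous solution $\sigma$ on $\T$ with $\sigma(v)=\x$ satisfies
\[
\max_{w\in\T}h^w(\sigma(w))\ge\beta(v,\x).
\]
\item For every $\eta>0$ there is a continuous solution $\sigma$ on $\G(N)$ with $\sigma(v)=\x$ and $h^w(\sigma(w))<\beta(v,\x)+\eta$ for all $w\in\G(N)$.
\end{enumerate}
Consequently, with $\sigma$ ranging over the continuous solutions on $\G(N)$ that satisfy $\sigma(v)=\x$,
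\begin{equation}\label{eq:minimax}
\inf_\sigma\ \sup_{w\in\G(N)}h^w(\sigma(w))=\beta(v,\x).
\end{equation}
\end{theorem}
\begin{proof}
Write $c=\beta(v,\x)$.
\begin{enumerate}
\item If $c=0$, take $\T=\{v\}$. Otherwise let $O=O_c(v)$ and $\T=\T(v,O)$. By Lemma~\ref{lem:barrier} we have $\nu(v)\in O$, $\x\notin O$, and $h^v=c$ on $\partial O$. Corollary~\ref{cor:index} gives $\deg(-\Phi^v,O)=1$. If the error of $\sigma$ were less than $c$ throughout $\T$, Proposition~\ref{prop:deg} would give degree $0$. This proves the inequality.

The set $O$ is a component of a semi-algebraic set, hence semi-algebraic, so its boundary has dimension at most $n-2$. The set $\T$ is a piecewise affine image of $\partial O\times[t_0,t_1]$, which gives the bound on its dimension.

\item Choose a path $\pi$ from $\nu(v)$ to $\x$ on which $h^v<c+\eta$, and put
\[
P(w,\tau)=\nu(w)+\pi(\tau)-\nu(v)\in\I(w).
\]
By continuity and the compactness of $[0,1]$, there is $r>0$ such that $h^w(P(w,\tau))<c+\eta$ for all $\tau$ whenever $\|w-v\|_\infty\le r$. Define
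\begin{equation}\label{eq:bump}
\sigma(w)=\begin{cases}P\bigl(w,\,1-\|w-v\|_\infty/r\bigr)&\text{if }\|w-v\|_\infty\le r,\\ \nu(w)&\text{otherwise.}\end{cases}
\end{equation}
As $P(w,0)=\nu(w)$ and $P(v,1)=\x$, this solution has the required properties.\qedhere
\end{enumerate}
\end{proof}

One might hope to escape the lower bound by asking for continuity on well-behaved games only. For four standard classes this does not help.

\begin{corollary}\label{cor:classes}
Let $\mathcal H$ be the class of zero-monotonic, of superadditive, of balanced, or of totally balanced games in $\G(N)$, and let $v\in\mathcal H$. Then \eqref{eq:minimax} remains true if $\G(N)$ is replaced by $\mathcal H$, both as the domain of $\sigma$ and as the range of $w$.
\end{corollary}
\begin{proof}
The upper bound follows by restriction. For the lower bound, recall that each class is described by finitely many inequalities
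\[
w(R)\ge\sum_{\emptyset\ne S\subsetneq R}\lambda_S\,w(S),\qquad\text{where }\lambda_S\ge0\text{ and }\sum_S\lambda_S\one_S=\one_R.
\]
For the first two classes this is the definition, and for the other two it is the Bondareva--Shapley theorem \citep[Chap.~3]{ps07}. In each inequality $\sum_S\lambda_S>1$. So subtracting $\theta$ from the worth of all proper coalitions increases its slack by a fixed positive multiple of $\theta$.

The least $\theta\ge0$ that moves $w$ into $\mathcal H$ is therefore a maximum of finitely many linear functions of $w$. The resulting game $\widehat w$ depends continuously on $w$, and $\widehat v=v$. By Lemma~\ref{lem:basic} we have $h^{\widehat w}=h^w$. Given a continuous solution $\sigma$ on $\mathcal H$, apply Theorem~\ref{thm:main} to $w\mapsto\sigma(\widehat w)$.
\end{proof}

\section{On the Continuous Selections of the Pre-Kernel}\label{sec:sel}

We now turn to solutions without error. The \textbf{oscillation} of a selection $\sigma$ at a game $w$ is the infimum, over all neighborhoods $\mathcal U$ of $w$, of the $\ell_1$-diameter of $\sigma(\mathcal U)$.

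\begin{theorem}\label{thm:sel}
Let $\sigma$ be a selection on $\G(N)$, and let $v\in\G(N)$.
\begin{enumerate}
\item If $\sigma$ is continuous, then $\sigma(v)\in\K(v)$. In particular, $\sigma(v)=\nu(v)$ if the pre-nucleolus is an isolated point of $\PK(v)$.
\item In any case, there is a game at which the oscillation of $\sigma$ is at least $\sqrt{\beta(v,\sigma(v))/\binom n2}$.
\end{enumerate}
Assertion 1 also holds if $\sigma$ is defined only on a class $\mathcal H$ as in Corollary~\ref{cor:classes} and $v\in\mathcal H$.
\end{theorem}
\begin{proof}
If $\sigma$ is continuous, Theorem~\ref{thm:main} or Corollary~\ref{cor:classes} gives $\beta(v,\sigma(v))=0$, and Lemma~\ref{lem:barrier} applies.

For assertion 2 we may assume $c=\beta(v,\sigma(v))>0$. Put $\delta=\sqrt{c/\binom n2}$ and $\T=\T(v,O_c(v))$. Suppose that the oscillation is less than $\delta$ at every game of $\T$. Cover $\T$ by finitely many non-empty, relatively open sets $\mathcal U_0,\dots,\mathcal U_m$ whose images under $\sigma$ have diameter less than $\delta$. We may assume that $v$ lies in $\mathcal U_0$ and in no other set, by deleting it from the others.

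Choose $w_l\in\mathcal U_l$ with $w_0=v$, and a partition of unity $(\psi_l)$ subordinate to the cover. Then $\widetilde\sigma(w)=\sum_l\psi_l(w)\,\sigma(w_l)$ is a continuous solution on $\T$ with $\widetilde\sigma(v)=\sigma(v)$ and $\|\widetilde\sigma(w)-\sigma(w)\|_1<\delta$. By Lemma~\ref{lem:basic}, its error is everywhere less than $\binom n2\delta^2=c$. This contradicts Theorem~\ref{thm:main}, whose first part was proved for this set $\T$.
\end{proof}

For zero-monotonic games the kernel and the nucleolus agree with the pre-kernel and the pre-nucleolus \citep{mps79}. So a continuous selection of the kernel on this class always lies in the component of the nucleolus.

By Theorem~\ref{thm:main}, each point of $\K(v)$ can be continued with arbitrarily small error. For generic games it can be continued with no error at all.

\begin{theorem}\label{thm:conv}
There are finitely many hyperplanes in the game space such that, for each $v\in\G(N)$ outside their union,
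\[
\{\sigma(v)\mid\sigma\text{ is a continuous selection on }\G(N)\}=\K(v).
\]
\end{theorem}
\begin{proof}
For a non-empty set $J$ of systems as in \eqref{eq:pieces}, let $\Gamma_J=\bigcap_{\mathcal S\in J}\Gamma_{\mathcal S}$, and let $\Pi_J$ be the projection of $\Gamma_J$ to $\R^{2^n-1}$. The sets $\Pi_J$ are finitely many polyhedra, so their boundaries lie in finitely many hyperplanes. Let $v$ avoid these hyperplanes. In view of Theorem~\ref{thm:sel}, we only have to select a given $\x\in\K(v)$.

For $\y\in\PK(v)$ put $J(\y)=\{\mathcal S\mid(v,\y)\in\Gamma_{\mathcal S}\}$. Then $v$ is an interior point of $\Pi_{J(\y)}$. Take a full-dimensional simplex in $\Pi_{J(\y)}$ with $v$ in its interior, and subdivide it by coning from $v$. Lift its vertices to points of $\Gamma_{J(\y)}$, lift $v$ to $(v,\y)$, and interpolate affinely on each cell. By convexity we obtain a continuous map $\rho_\y$ near $v$ with
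\[
\rho_\y(v)=\y,\qquad(w,\rho_\y(w))\in\Gamma_{J(\y)}.
\]

The set $\K(v)$ is a connected union of finitely many closed slices of the sets $\Gamma_{\mathcal S}$. Hence there are points $\nu(v)=\y^0,\y^1,\dots,\y^m=\x$ in $\K(v)$ with $J(\y^{l-1})\cap J(\y^l)\neq\emptyset$ for $l=1,\dots,m$. Since $\nu$ is continuous and the sets $\Gamma_{\mathcal S}$ are closed, for $w$ near $v$ the pair $(w,\nu(w))$ lies in some $\Gamma_{\mathcal S}$ with $\mathcal S\in J(\y^0)$. For such $w$, any two consecutive points of the list
\[
\nu(w),\ \rho_{\y^0}(w),\ \rho_{\y^1}(w),\ \dots,\ \rho_{\y^m}(w)
\]
belong to a common convex subset of $\PK(w)$. Let $P(w,\cdot):[0,1]\to\PK(w)$ run through this polygon, spending equal time on each edge. Then $P$ is continuous, $P(w,0)=\nu(w)$ and $P(v,1)=\x$. For small $r$, formula \eqref{eq:bump} defines the desired selection.
\end{proof}

The exceptional set cannot be dropped. The reason is the failure of lower hemi-continuity found by Stearns, and we include an instance of this known phenomenon for completeness.

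\begin{example}
Let $n=5$, and call $\{i,k\}$ a mixed pair if $i\in\{1,2\}$ and $k\in\{3,4,5\}$. Every $\G_{ij}$ contains a mixed pair. Put $v(S)=|S|$ for $\emptyset$, $N$ and the six mixed pairs, and $v(S)=|S|-1$ otherwise. By Lemma~\ref{lem:basic}, the pre-kernel lies on the line $\one_N+\alpha\,(3,3,-2,-2,-2)$. There the mixed pairs have excess $-\alpha$. The largest excess of any other proper coalition is $6|\alpha|-1$, and for $\alpha\ne0$ it is attained only once. Hence $\PK(v)=\K(v)$ is the segment $-1/5\le\alpha\le1/7$, which contains $\one_N$.

Now raise $v(\{1,3\})$ by a small $\eta>0$. At a pre-kernel point near $\one_N$, the excesses $e_{ik}$ of the mixed pairs would satisfy $e_{1k}=\max_{l\ne k}e_{2l}$ and $e_{2k}=\max_{l\ne k}e_{1l}$. Starting from the largest one, we see that all six are equal. But $e_{13}+e_{24}-e_{14}-e_{23}=\eta$. So no continuous selection assigns $\one_N$ to $v$.\hfill$\#$
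\end{example}

\section{Preserving the Pre-Nucleolus Property without Uniqueness}\label{sec:rel}

We first recall the replication scheme of \citet[Sects.~3 and 4]{mei15}. For $\y\in\R^n$, let $S_{ij}(\y)$ be a coalition attaining $s_{ij}(\y,v)$, where ties are broken by smallest size and then lexicographically. The \textbf{payoff equivalence class} of $\x$ consists of the vectors with the same coalitions $S_{ij}$ as $\x$. We call a pre-kernel point $\x$ \textbf{interior} if it is an interior point of its class. Equivalently, each $s_{ij}(\x,v)$ is attained by exactly one coalition.

For such a point, let $\mathbf E$ be the matrix with the columns $\one_{S_{ji}}-\one_{S_{ij}}$ for $i<j$, and $-\one_N$. Near $\x$ the pre-kernel is given by $\mathbf E^\top(\y-\x)=\mathbf 0$. So $\x$ is isolated in $\PK(v)$ exactly when $\mathbf E$ has rank $n$. In that case let $\bar c$ be the supremum of all $c$ for which the ellipsoid $\{\y\in\R^n\mid\|\mathbf E^\top(\y-\x)\|_2^2\le c\}$ lies in the class of $\x$. Meinhardt's bound is
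\[
\mathsf C(v,\x)=\min_{i\ne j}\frac{\sqrt{\bar c}}{\|\mathbf E^\top(\one_{\{j\}}-\one_{\{i\}})\|_2}.
\]
A game $v+g$ is \textbf{related} to $v$ at $\x$ if
\[
g(N)=0,\qquad g(S_{ij})=g(S_{ji})\ \text{ for all }i\ne j,\qquad\|g\|_\infty\le\mathsf C(v,\x).
\]

Theorem~4.3 of \citet{mei15} concerns the pre-nucleolus property of the replicated point when the default game has a single pre-kernel element. As long as the point stays interior, the degree yields this property with no assumption of uniqueness.

\begin{theorem}\label{thm:int}
An isolated interior pre-kernel point $\x$ of $v$ is the pre-nucleolus of $v$. It is also the pre-nucleolus of every game in which it is an interior pre-kernel point with the same coalitions $S_{ij}$.
\end{theorem}
\begin{proof}
Near $\x$ all maximum surpluses are affine, so $-\Phi^v(\y)=L(\y-\x)$ for a linear map $L:Z\to Z$. By Lemma~\ref{lem:cut}, the zeros of $\Phi^v$ are the pre-kernel points. Since $\x$ is isolated, $L$ is invertible. Let $O$ be a small ball around $\x$ whose closure contains no other pre-kernel point. By (D2), the degree of $-\Phi^v$ on $O$ is not zero. Corollary~\ref{cor:index} gives $\nu(v)\in O$, hence $\nu(v)=\x$. The second claim follows because $\mathbf E$ depends only on the coalitions $S_{ij}$.
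\end{proof}

Uniqueness, on the other hand, is not preserved. Our examples use the simplest system of most effective coalitions, the singletons.

\begin{lemma}\label{lem:single}
Let $n\ge3$ and $\x\in\I(v)$. Suppose that all singletons have the same excess at $\x$, and that the excess of every other proper coalition is smaller by at least $\delta>0$. Then:
\begin{enumerate}
\item $\x$ is an isolated interior pre-kernel point, so that $\K(v)=\{\x\}$;
\item $\mathsf C(v,\x)\ge\delta/\sqrt{2(n-2)}$;
\item every other $\y\in\PK(v)$ satisfies $\|\y-\x\|_2>2\delta/\sqrt n$ and $\beta(v,\y)\ge4\delta^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $S_{ij}=\{i\}$ at $\x$, and for all $\z\in\R^n$
\[
\|\mathbf E^\top\z\|_2^2=\sum_{i<j}(z_j-z_i)^2+z(N)^2=n\|\z\|_2^2 .
\]
Together with Theorem~\ref{thm:int} this proves assertion 1.

The singletons remain most effective at $\x+\z$ whenever $z(T)\ge-\delta$ for all $T$ with $1\le|T|\le n-2$. By the Cauchy--Schwarz inequality, this holds if $\|\z\|_2\le\delta/\sqrt{n-2}$. Thus $\bar c\ge n\delta^2/(n-2)$. The denominators in $\mathsf C(v,\x)$ equal $\sqrt{2n}$, and assertion 2 follows.

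For $\z\in Z$ we have $|z(T)|\le\|\z\|_1/2\le\sqrt n\,\|\z\|_2/2$. Hence $h^v(\x+\z)=n\|\z\|_2^2$ on the ball $\|\z\|_2\le2\delta/\sqrt n$ in $Z$. Any other pre-kernel point lies outside this ball. A path from $\x=\nu(v)$ to it crosses the boundary of the ball, where $h^v=4\delta^2$.
\end{proof}

\begin{theorem}\label{thm:counter}
Let $n=2k\ge10$ and $\epsilon=1/(k-1)$. There are a game $v$ whose pre-kernel is a single interior point $\x$, and a game $w$ related to $v$ at $\x$, with the following properties.
\begin{enumerate}
\item $\|w-v\|_\infty\le2\,\mathsf C(v,\x)/\sqrt{k-1}$.
\item $\PK(w)$ is disconnected. It contains $\x=\nu(w)$ and a point $\y$ with
\[
4(1-2\epsilon)^2\le\beta(w,\y)\le4(1+\epsilon)^2.
\]
\item The restriction of the pre-kernel to the segment from $v$ to $w$ is not lower hemi-continuous.
\item If $k\ge9$, then $v$ is also related to $w$ at $\x$.
\end{enumerate}
\end{theorem}
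\begin{proof}
Split $N$ into two sets $A$ and $B$ of size $k$, and let $d(S)$ be the size of the symmetric difference of $S$ and $A$. Define $v$ and $g$ by
\[
\begin{array}{c|ccc}
 &|S|=1&2\le|S|\le n-1&S=N\\ \hline
v(S)&1&|S|-1&n\\
g(S)&-\epsilon&\epsilon\,(\min\{d(S),2\}-1)&0
\end{array}
\]
and put $w=v+g$ and $\x=\one_N$. The game $v$ is symmetric, so $\PK(v)=\{\x\}$ by Lemma~\ref{lem:basic}. Lemma~\ref{lem:single} applies at $\x$ to $v$ with $\delta=1$, and to each game $v+\lambda g$, $0\le\lambda\le1$, with $\delta=1-2\epsilon>0$.
\begin{enumerate}
\item We have $\|g\|_\infty=\epsilon$ and $\mathsf C(v,\x)\ge1/(2\sqrt{k-1})$, which gives the inequality. Since $k\ge5$, since $g$ is constant on the singletons, and since $g(N)=0$, the game $w$ is related to $v$.

\item For $0\le\tau\le1$ let $\y^\tau=\one_N+\tau\epsilon\,(\one_B-\one_A)$, and put $\y=\y^1$. Then $y^\tau(S)=|S|+\tau\epsilon\,(d(S)-k)$. In the game $w$ the singletons have excess $-\epsilon\pm\tau\epsilon\le0$. For $2\le|S|\le n-1$ we get, using $1+\epsilon=k\epsilon$,
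\begin{equation}\label{eq:exc}
e^w(S,\y^\tau)=-(1-\tau)k\epsilon+\epsilon\,\bigl(\min\{d(S),2\}-\tau\,d(S)\bigr).
\end{equation}
The right side is largest for $d(S)=2$. Every $\G_{ij}$ contains a coalition of size $k$ with $d(S)=2$, obtained from $A$ by exchanging one suitable member for one of $B$. For $\tau=1$ the largest value of \eqref{eq:exc} is $0$. So all maximum surpluses at $\y$ vanish, and $\y\in\PK(w)$. Lemma~\ref{lem:single} gives $\K(w)=\{\x\}$ and the lower bound on $\beta(w,\y)$.

For the upper bound we use the path $\y^\tau$. Along it, $s_{ij}$ is the larger of the excess of $\{i\}$ and a number that is the same for all pairs. So pairs inside $A$ or inside $B$ are balanced, and each of the other $k^2$ pairs has an imbalance of size at most $2\epsilon$. Thus $h^w(\y^\tau)\le4k^2\epsilon^2=4(1+\epsilon)^2$.

\item Let $\Lambda$ be the set of all $\lambda\in[0,1]$ with $\PK(v+\lambda g)\ne\{\x\}$. The additional pre-kernel points are uniformly bounded, and by Lemma~\ref{lem:single} they keep a fixed distance from $\x$. As the graph of the pre-kernel is closed, so is $\Lambda$. It contains $1$ but not $0$, and lower hemi-continuity fails at its least element.

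\item By Lemma~\ref{lem:single} we have $\mathsf C(w,\x)\ge(1-2\epsilon)/(2\sqrt{k-1})$. This is at least $\epsilon$ when $k-3\ge2\sqrt{k-1}$, which holds for $k\ge9$.\qedhere
\end{enumerate}
\end{proof}

Assertions 2 and 3 contradict Theorems 4.4, 5.1 and 5.2 of \citet{mei15}. By assertion 1, replacing $\mathsf C$ with a fixed positive fraction of it would not repair them. Assertion 4 answers the question from the end of that paper: the game $w$ has several pre-kernel points, and its related game $v$ has only one.

Our last example shows that the obstruction of Theorem~\ref{thm:main} occurs on an open set of games, and that it need not be visible under small changes of the game.

\begin{example}
Let $N=A\cup B$, where $A=\mathbb Z_8$ and $B=\{b_0,b_1,b_2,b_3\}$. For $r\in\mathbb Z_8$ put
\[
S_r=\{r,r+1,r+2,r+3\}\cup\{b_{r\bmod4}\}.
\]
Let $v(S)=|S|$ for $|S|\in\{0,1,12\}$, let $v(S_r)=9/2$, and let $v(S)=|S|-8$ otherwise. At $\y=3\cdot\one_B$ the coalitions $S_r$ have excess $3/2$, and all others have excess at most $1$. The twelve sets $\{r\mid i\in S_r\}$, $i\in N$, are the eight runs of four consecutive residues and the four antipodal pairs. None of them contains another, so every $\G_{ij}$ contains some $S_r$. Hence $\y\in\PK(v)$.

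The vectors $\one_{S_r}$ and $\one_N$ are linearly independent. Indeed, suppose that $\sum_rc_r\one_{S_r}=\lambda\one_N$. The coordinates in $A$ say that any four consecutive $c_r$ add up to $\lambda$, so $c_r=c_{r+4}$. The coordinates in $B$ then give $c_r=\lambda/2$. Thus $2\lambda=\lambda$, and all coefficients vanish.

Consequently there is an affine solution $\rho$ with $\rho(v)=\y$ and $e^w(S_r,\rho(w))=3/2$ for all $r$ and $w$. On a small open ball $\mathcal U$ around $v$ it is a selection. After shrinking $\mathcal U$, Lemma~\ref{lem:single} applies to each $w\in\mathcal U$ with $\delta=2/5$, at the pre-imputation that equalizes the excesses of the singletons. That point is near $\one_N$, so it differs from $\rho(w)$, and $\beta(w,\rho(w))\ge16/25$. Therefore every continuous solution on $\G(N)$ that agrees with the affine selection $\rho$ at even one game of $\mathcal U$ has error at least $16/25$ somewhere.\hfill$\#$
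\end{example}

\section{Concluding Remarks}\label{sec:rem}

The barrier $\beta(v,\x)$ is the infimum of the worst-case errors of all continuous solutions that assign $\x$ to $v$. It vanishes precisely on the component of the pre-nucleolus. A pre-kernel element in another component may be replicated on related games, and may even be continued affinely to an open set of games, but no continuous selection on the whole game space passes through it.

We leave three questions open. We do not know whether the dimension $n-1$ in Theorem~\ref{thm:main} can be lowered, for instance to a single path of games. For the exceptional games of Theorem~\ref{thm:conv}, we have not determined which points of $\K(v)$ are values of exact continuous selections. Finally, Theorem~\ref{thm:counter} needs ten players, so it says nothing against the four-person computations of \citet{mei15}, and we have not determined the least number of players for which uniqueness can be lost in a related game.

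\end{document}
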